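\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Reg}{Reg}

\title{Energy Sharing without Price Taking: An Automated Market Maker
with Order-Optimal Worst-Case Welfare Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fabi, Nadkarni, Leone and Ferreira state that the price-taking equilibria of an Automated Market Maker (AMM) for energy sharing are exactly the social optima. We show that this fails for their mid-market and hyperbolic rules, and we prove a replacement that does not assume price taking. We construct a uniform-price AMM that is individually rational, arbitrage-free and exactly budget-balanced. Suppose that prosumers have lossless batteries, deferrable loads and independent, finitely supported types, that each trades at most $\bar x$ per session, and that no session can be empty. Then every Bayes--Nash equilibrium is within $\bar x(88S^2/g+S\sqrt k)$ of the welfare of a planner who observes all types. Here $S$ is the sum of the grid's spreads, $g$ is the smallest gap between price levels, and $k$ is the number of privately informed prosumers. The size of the community does not otherwise enter. On a family of tariffs, both terms are optimal up to absolute constants among continuous, monotone, arbitrage-free and individually rational AMMs. With a different constant, the upper bound extends to linear models of lossy storage and to finite-horizon games with public shocks.
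\end{abstract}

\section{Introduction}

Households with solar panels, batteries and shiftable appliances usually sell to the grid for much less than they pay to buy from it. A community of such \emph{prosumers} can keep this spread by netting its trades. How much it keeps depends on when its members charge and consume. Since they decide this for themselves, the community's billing rule also acts as its scheduler.

\citet{fabi} propose to bill through an Automated Market Maker (AMM), which computes one selling price and one buying price from the metered supply and demand of each session. Their central result, Welfare Equivalence, states that a strategy profile is an equilibrium exactly when it maximizes the community's expected profit against the grid. It assumes \emph{atomicity}: no prosumer can move prices. This paper asks what an AMM can guarantee in a finite community whose members do move prices and know it.

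\subsection{Contribution and Paper Structure}

We first show that Welfare Equivalence needs repair even under atomicity. Under the mid-market and hyperbolic rules of \citet{fabi}, with the tariff of their experiments, there are communities whose only price-taking equilibrium loses welfare in proportion to the number $N$ of members (Proposition~\ref{p:fail}).

Our main result, Proposition~\ref{p:main}, gives a new AMM under which every Bayes--Nash equilibrium, pure or mixed, satisfies
\[
W^*-W\;\le\;88\,\bar x\,S^2/g\;+\;\bar x\,S\sqrt k .
\]
Here $\bar x$ bounds each connection, $S$ and $g$ are the total spread and the smallest gap between price levels, and $k$ prosumers have private information. The result covers the prosumer model of \citet{fabi}, provided that types are independent and finitely supported and that no session can be empty. It needs no atomicity. Its benchmark $W^*$ is the ex-post optimum, which is at least their ex-ante optimum. The AMM uses neither $N$ nor the distribution of types. With public types the \emph{total} loss stays bounded as the community grows. With private types the loss per member is $O(N^{-1/2})$.

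Proposition~\ref{p:poly} extends the bound, with a different constant, to any finite catalogue of linear device models. Proposition~\ref{p:lower} shows that, in the worst case over tariffs, no AMM satisfying Axioms~\ref{a:ir} and~\ref{a:resp} below improves either term by more than an absolute factor. Our AMM is not scale-invariant. Proposition~\ref{p:needed} shows that requiring scale invariance, or allowing empty sessions under budget balance, brings back a loss linear in $N$.

Sections~\ref{s:axioms} and~\ref{s:amm} give the axioms and the construction. Sections~\ref{s:prosumer} and~\ref{s:eq} treat prosumers and equilibria. All proofs are in the appendix.

\subsection*{Related Work}

\paragraph{Automated Market Makers and Energy Communities.}
The market model, the axioms and proportional settlement come from \citet{fabi}. \citet{leloup} let ten households act strategically under three of those rules. They find numerically that approximate equilibria capture 83--88\% of the planner's surplus. \citet{alahmed} obtain efficiency with price-taking members and prices announced in advance. \citet{chen} approach the optimum in large communities with a mechanism based on bids. Our rule uses only meter readings, the tariff and the connection bound. In deep markets its price curve is close to the logistic curve of \citet{hanson}.

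\paragraph{Efficiency in Large Games.}
Convergence of the price of anarchy in large markets is studied by \citet{feldman} and \citet{cole}, and in charging games by \citet{paccagnan}. \citet{jiang} find the exact ratio $(n+1)^2/(n(n+2))$ for $n$ identical batteries facing a given linear price. Here the price rule is designed, it must recover a kinked grid bill exactly, and prosumers are heterogeneous. No-trade equilibria in empty markets are familiar from \citet{dubey}.

\paragraph{Techniques.}
Lossless devices have generalized polymatroids as feasible sets \citep{mukhi}, so their optimal schedules depend only on the order of prices \citep{edmonds}. That few independent players can influence a bounded statistic is the theme of \citet{alnajjar}, and we use a second-moment form of it. Our lower bound adapts the moving knife of \citet{dubins}.

\section{Axioms for an Energy Sharing Market}\label{s:axioms}

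\subsection{Market Definition}

Prosumers $n=1,\dots,N$ trade in sessions $t=1,\dots,T$. The grid buys at $\lo_t\ge0$ and sells at $\hi_t>\lo_t$. We call $[\lo_t,\hi_t]$ the \textbf{band} of the session and put $\Delta_t=\hi_t-\lo_t$. Prosumer $n$ has netput $x_{nt}$, which is positive for a sale. Supply is $s_t=\sum_n x_{nt}^+$, demand is $d_t=\sum_n x_{nt}^-$, and the imbalance is $X_t=s_t-d_t$. The grid pays the community
\[
w_t(X_t)=\lo_tX_t^+-\hi_tX_t^- .
\]

An \textbf{AMM} consists of price functions $r_t(s,d)$ and $c_t(s,d)$, defined when $s+d>0$. It pays prosumer $n$
\[
P_{nt}=x_{nt}^+\,r_t(s_t,d_t)-x_{nt}^-\,c_t(s_t,d_t),
\]
and it pays nothing in an empty session. \citet{fabi} derive this linear form from anonymous, aggregate-based and coalition-proof pricing. We drop $t$ when discussing one session.

\subsection{Economic Axioms}

\begin{axiom}[Individual Rationality and No-Arbitrage]\label{a:ir}
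$\lo\le r\le c\le\hi$.
\end{axiom}

\begin{axiom}[Responsiveness]\label{a:resp}
Both prices are continuous, nonincreasing in $s$ and nondecreasing in $d$.
\end{axiom}

\begin{axiom}[Exact Budget Balance]\label{a:bb}
$s\,r(s,d)-d\,c(s,d)=w(s-d)$.
\end{axiom}

\begin{axiom}[Homogeneity]\label{a:hom}
Multiplying $s$ and $d$ by the same positive factor leaves both prices unchanged.
\end{axiom}

An AMM is \textbf{admissible} if it satisfies Axioms~\ref{a:ir} and~\ref{a:resp}.

\paragraph{Remark on Individual Rationality.}
As printed, the individual rationality axiom of \citet{fabi} sets $c=\hi$ whenever $s\le d$, while their responsiveness axiom requires $\partial c/\partial s<0$. No rule meets both. Axioms~\ref{a:ir}--\ref{a:hom} are the properties that their bonding-curve rules actually have. Axioms~\ref{a:ir} and~\ref{a:bb} appear in this form in \citet{leloup}.

\section{AMM Construction}\label{s:amm}

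Let $\bar x>0$ bound every prosumer's trade in a session.

\begin{definition}[Two-Scale AMM]
For a steepness $m\ge2$, put
\[
F(z)=z^m e^{z/(m\bar x)},\qquad q(s,d)=\frac{F(d)}{F(s)+F(d)} .
\]
The two-scale AMM quotes
\begin{equation}\label{e:amm}
r=\lo+\Delta\,q\,\frac{d}{\max\{s,d\}},\qquad
c=\hi-\Delta\,(1-q)\,\frac{s}{\max\{s,d\}} .
\end{equation}
\end{definition}

This is a linear bonding curve whose slope is re-anchored in each session. It matches $\min\{s,d\}$ units at the price $\lo+\Delta q$ and shares the grid trade proportionally on the long side.

The two factors of $F$ serve different markets. The power $z^m$ keeps the internal spread $c-r$ small however thin the market is. The exponential makes prices approach the grid tariff once the imbalance is a few multiples of $m\bar x$, however deep the market is.

\begin{proposition}[Axiom Compliance]\label{p:axioms}
The two-scale AMM satisfies Axioms~\ref{a:ir}--\ref{a:bb}. For $s,d>0$, its prices are positive and strictly monotone in each argument.
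\end{proposition}

\section{The Prosumer's Problem}\label{s:prosumer}

\paragraph{Feasible Plans.}
A \textbf{standard} prosumer is one from the model of \citet{fabi}. Its type $\theta$ specifies generation $\omega_t$, baseline load $\alpha_t$, flexible load $\alpha^{\rm flex}$, battery capacity $B$, initial charge $b_0$, power limit $K$, and a connection limit $L\le\bar x$. It chooses flexible consumption $f_t$ and charge levels $b_t$ subject to
\begin{gather*}
x_t=\omega_t-\alpha_t-f_t-(b_t-b_{t-1}),\qquad |x_t|\le L,\\
f_t\ge0,\qquad \sum\nolimits_t f_t=\alpha^{\rm flex},\qquad
0\le b_t\le B,\qquad |b_t-b_{t-1}|\le K .
\end{gather*}
A \textbf{plan} is a vector $x=(x_0,x_1,\dots,x_T)$, where $x_0=b_T$ is the terminal charge. The set of feasible plans is $\mathcal A(\theta)$, which we assume nonempty. A prosumer is \textbf{rigid} if each of its types has only one plan.

\paragraph{Objective.}
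Prosumer $n$ earns $\nu x_{n0}+\sum_tP_{nt}$, where $\nu\ge0$ is a common value of stored energy. The stage-game payoff of \citet{fabi} is the case $\nu=0$.

\paragraph{Price Levels.}
The \textbf{levels} are the distinct numbers among $\nu$ and all the $\lo_t$ and $\hi_t$. We write $g$ for the smallest distance between two levels, and $S=\sum_t\Delta_t$.

\medskip
Any change of plan splits into transfers of energy between two coordinates. Let $e_0,\dots,e_T$ be the unit vectors.

\begin{proposition}[Transfer Decomposition]\label{p:flow}
For plans $x,y\in\mathcal A(\theta)$ of a standard prosumer, there is a finite decomposition $y-x=\sum_j\beta_j(e_{t_j}-e_{\tau_j})$ with $\beta_j>0$ such that, for every $j$,
\[
x+\beta_j(e_{t_j}-e_{\tau_j})\in\mathcal A(\theta),\qquad
y_{t_j}>x_{t_j},\qquad y_{\tau_j}<x_{\tau_j}.
\]
\end{proposition}

This is a standard property of network flows. It implies that only the ranking of marginal prices matters to a standard prosumer.

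\section{Equilibrium Analysis}\label{s:eq}

\subsection{Equilibrium Concept}

We condition on the public state. Each prosumer observes its own type and then picks a plan, possibly at random.

\begin{assumption}[Independence]\label{as:ind}
Types are independent and finitely supported. At most $k$ prosumers have more than one possible type.
\end{assumption}

\begin{assumption}[Activity]\label{as:act}
Every feasible profile of plans has $s_t+d_t>0$ in every session.
\end{assumption}

A single household with a positive baseline load and no generation or battery ensures Activity. No minimum volume is required.

\begin{definition}[BNE]
A strategy profile $\sigma$ is a Bayes--Nash equilibrium if every type of every prosumer maximizes its expected payoff given the others' strategies, taking into account the effect of its own plan on prices.
\end{definition}

The welfare of $\sigma$ and the welfare of a fully informed planner are
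\[
W(\sigma)=\E\Big[\nu\sum_n x_{n0}+\sum_tw_t(X_t)\Big],\qquad
W^*=\E\max_{y_n\in\mathcal A(\theta_n)}\Big[\nu\sum_n y_{n0}+\sum_tw_t\Big(\sum_ny_{nt}\Big)\Big].
\]
The \textbf{loss} of $\sigma$ is $W^*-W(\sigma)$. An upper bound on the loss also bounds the gap to the ex-ante optimum $\max_\sigma W(\sigma)$.

\subsection{Price Taking Does Not Imply Efficiency}

\begin{proposition}[Failure of Welfare Equivalence]\label{p:fail}
Let $\nu=0$, and take an off-peak session with band $[8.86,16.96]$ and a peak session with band $[8.86,21.46]$. Use the mid-market rule or the hyperbolic rule of \citet{fabi}. For every integer $j\ge1$ there is a community of $21j$ standard prosumers, satisfying Activity and with $k=0$, that has a unique price-taking equilibrium and a unique optimum. The equilibrium loses $4.5j$.
\end{proposition}

Both directions of Welfare Equivalence therefore fail for these rules. A buyer pays the \emph{average} cost of the session, whereas the community pays the retail price for each additional unit. The difference falls on the other buyers. The potential-game argument of \citet{fabi} neglects this effect, which is small for each buyer but not in total.

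\subsection{Welfare of Strategic Equilibria}

We now state the main result.

\begin{proposition}[Welfare without Atomicity]\label{p:main}
Use the two-scale AMM with $m=4S/g$. Every finite community of standard prosumers satisfying Assumptions~\ref{as:ind} and~\ref{as:act} has a BNE, and every BNE $\sigma$ satisfies
\[
0\le W^*-W(\sigma)\le 88\,\bar x\,\frac{S^2}{g}+\bar x\,S\sqrt k .
\]
\end{proposition}

Each prosumer distorts its marginal price by about $\Delta_t/m$, and this does not vanish as $N$ grows. Adding up these distortions would give a loss of order $N/m$. The proof avoids this by applying a nondecreasing map to all prices. The map fixes every level and collapses a small interval around each session's expected price to a single point. It cannot reverse a ranking, so it preserves each prosumer's optimality conditions while erasing the small distortions. Large distortions remain, but their sum over the whole community is bounded independently of $N$.

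\subsubsection*{General Devices and Dynamic Extension}

A \textbf{catalogue} is a finite list of matrix pairs $(\mathsf A,\mathsf C)$. A type belongs to the catalogue if its plans form a nonempty bounded set
\[
\mathcal A(\theta)=\{\mathsf Cz:\mathsf Az\le \mathsf b\}\subseteq\mathbb R\times[-\bar x,\bar x]^T
\]
for some pair in the list and some vector $\mathsf b$. The vector $\mathsf b$ is unrestricted, so capacities, loads and generation may differ freely across types. This includes the usual linear model of lossy batteries, with efficiencies taken from a finite list.

\begin{proposition}[Linear Device Models]\label{p:poly}
For every catalogue, tariff and $\nu$, there are constants $m$ and $C$ with the following property. Under the two-scale AMM of steepness $m$, every finite community from the catalogue satisfying Assumptions~\ref{as:ind} and~\ref{as:act} has a BNE, and every BNE loses at most $\bar x(C+S\sqrt k)$.
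\end{proposition}

This covers a multi-epoch game in which public weather evolves on a finite tree. Suppose that types are drawn at the outset, independently of the weather, and that prosumers observe only the weather and their own state. Treat each pair of a weather history and a timestep as a session. Multiply its tariff by its probability and its discount factor, and let $x_0$ be the expected discounted terminal charge. The prices \eqref{e:amm} are linear in the tariff, so expected discounted payoffs take the form above. Contingent plans obey linear constraints whose matrices depend only on the tree and the device model. Proposition~\ref{p:poly} then applies, against a planner who sees all types but not future weather.

\subsection{Optimality among AMMs}

For integers $J,M\ge1$, define the \textbf{ladder tariff} $\mathcal T(J,M)$ as follows. Let $\nu=0$ and $v_j=(j+1)g$ for $0\le j\le3J$. There are $5M$ \emph{wide} sessions with band $[v_0,v_{3J}]$. For each $j<3J$ there are two \emph{narrow} sessions with band $[v_j,v_{j+1}]$. Thus
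\begin{equation}\label{e:S}
S=(15M+6)Jg\le21MJg .
\end{equation}

\begin{proposition}[Matching Lower Bounds]\label{p:lower}
Fix a ladder tariff and any admissible AMM. There are communities of standard prosumers, satisfying Assumptions~\ref{as:ind} and~\ref{as:act}, as follows.
\begin{enumerate}
\item[(a)] One has $k=0$ and a pure BNE that loses at least $\bar xS^2/(20000\,g)$.
\item[(b)] For each $k\ge1$, one has the property that every strategy profile loses at least $\bar xS\sqrt k/7$.
\end{enumerate}
\end{proposition}

Part (a) reflects a trade-off. If prices react slowly, a large imbalance can persist without rewarding anyone who would remove it. If they react quickly, a chain of prosumers can block a valuable transfer, each holding back to protect the price of its existing trades. Budget balance is not assumed, so a subsidy does not help. Part (b) is informational, and it concerns the ex-post benchmark only.

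\begin{proposition}[Homogeneity and Empty Sessions]\label{p:needed}
Fix the tariff $\mathcal T(1,1)$ and an admissible AMM. In each of the following cases, there are arbitrarily large communities of standard prosumers with $k=0$ and a pure BNE that loses $\Omega(N)$.
\begin{enumerate}
\item[(a)] The AMM is homogeneous. The communities can be taken to satisfy Activity.
\item[(b)] The AMM is exactly budget-balanced, and Activity is not required.
\end{enumerate}
\end{proposition}

\section{Conclusion}

An AMM need not produce the social optimum, even when prosumers take prices as given. For standard prosumers with independent types and no empty sessions, the two-scale AMM keeps the loss of every strategic equilibrium within a constant factor of the best worst-case guarantee available to admissible AMMs.

We have not optimized the constants, and the bound is informative only when $N$ is large relative to $S/g$. Our results do not cover correlated types, nonlinear consumption utilities outside a fixed catalogue, or the infinite-horizon game. We also leave open whether the term $\sqrt k$ is necessary against the ex-ante optimum.

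\appendix
\section{Proofs}

\subsubsection*{Proof of Proposition~\ref{p:axioms}}

From \eqref{e:amm} we have $\lo\le r\le\lo+\Delta q\le c\le\hi$, and both prices are continuous on $s+d>0$. For $s,d>0$, the factor $q$ is positive, strictly decreasing in $s$ and strictly increasing in $d$. The factor $d/\max\{s,d\}$ is positive and weakly monotone in the same directions. This proves the claims for $r$. Those for $c$ follow from $c\ge r$ and the symmetry
\begin{equation}\label{e:sym}
c(s,d)=\lo+\hi-r(d,s).
\end{equation}
Finally, $sr-dc=\lo s-\hi d+\Delta\min\{s,d\}=w(s-d)$. \qed

\subsubsection*{Proof of Proposition~\ref{p:flow}}

Build a network with a house node and a battery node for each session, one load node, and one hub. House $t$ sends $x_t$ to the hub, $f_t$ to the load node, and $b_t-b_{t-1}$ to battery $t$. Battery $t<T$ sends $b_t$ to battery $t+1$, and battery $T$ sends $x_0$ to the hub. The prosumer's constraints say exactly that each node has a fixed net outflow and each arc flow lies in a fixed interval.

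Choose flows that realize $x$ and $y$. Their difference is a circulation. It is therefore a positive combination of simple cycles, each of which changes every arc it uses in the same direction as the difference does \citep[Section~3.5]{amo}. Adding one such weighted cycle to the first flow leaves every arc flow between its two values, and so is feasible. A simple cycle either avoids the hub, leaving the plan unchanged, or passes through it once, changing the plan in a direction $e_t-e_\tau$. \qed

\subsubsection*{Proof of Proposition~\ref{p:fail}}

Take $9j$ rigid peak sellers, $10j$ rigid peak buyers and $j$ rigid off-peak buyers, each trading one unit. Add $j$ consumers who each have one unit of flexible load and nothing else.

There is no off-peak supply, so the off-peak buying price is $16.96$. At the peak, $s=9j$ and $10j\le d\le11j$. In a deficit, the mid-market rule matches energy at the arithmetic mean of the band, $\rho=15.16$. The hyperbolic rule uses the geometric mean, which is smaller. Under either rule the peak buying price is
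\[
21.46-(21.46-\rho)\,s/d\;\le\;21.46-6.3\cdot\tfrac9{11}\;<\;16.96 .
\]
So every price taker places its flexible load at the peak. Both sessions are always in deficit, so each such unit costs the community $21.46$ instead of $16.96$. The unique optimum places all $j$ units off-peak. \qed

\subsubsection*{Lemmas for Propositions~\ref{p:main} and~\ref{p:poly}}

In this part we use the two-scale AMM with any $m\ge2$, under Assumptions~\ref{as:ind} and~\ref{as:act}. The plan sets need only be compact convex subsets of $\mathbb R\times[-\bar x,\bar x]^T$.

Define the \emph{long-side price} $\pi$ to be $r$ when $s\ge d$ and $c$ when $s\le d$. The two agree at $s=d$. The \emph{share} of a prosumer with netput $z$ is $u=z^+/s+z^-/d$, where $0/0=0$. The shares in a session sum to at most $2$.

\begin{lemma}\label{l:one}
Fix a session and the trades of all prosumers but one. View the remaining prosumer's payment $P$, its share $u$, and $\pi$ as functions of its netput $z$. On any interval in $[-\bar x,\bar x]$ where $s+d>0$, the one-sided derivatives $P'_\pm$ exist, and:
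\begin{enumerate}
\item[(i)] $\pi X-w(X)\le m\bar x\Delta/e$;
\item[(ii)] $|P'_\pm(z)-\pi(z)|\le\frac{2\Delta}{3m}+\frac{m\Delta}{2}u(z)$;
\item[(iii)] if $z<z'$, then $P'_+(z)-P'_-(z')\ge\frac14\big(\pi(z)-\pi(z')\big)-\frac{m\Delta}2\big(u(z)+u(z')\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kappa=qd/\max\{s,d\}$, so that $r=\lo+\Delta\kappa$. If $s\ge d$, then $q\le F(d)/F(s)=(d/s)^me^{-X/(m\bar x)}$. Using $ye^{-y}\le1/e$ and $d/s\le e^{-(1-d/s)}$, we get
\[
\pi X-w(X)=\Delta\kappa X\le\frac{m\bar x\Delta}{e},\qquad
c-r=\Delta q\Big(1-\frac ds\Big)\le\frac{\Delta}{em}.
\]
Both upper bounds hold for $s\le d$ as well, by \eqref{e:sym}. This proves (i).

For $z>0$, differentiating $P=zr$ gives
\[
P'_\pm(z)=G(z)-\Delta\kappa\big[(1-q)m+\iota\big]\frac zs,\qquad
G(z)=r-\Delta\kappa(1-q)\frac{z}{m\bar x},
\]
where $\iota\in\{0,1\}$, and $\iota=1$ only if $s\ge d$. Since $\kappa(1-q)\le\frac14$, $\kappa\iota\le\frac12$ and $m\ge2$,
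\begin{equation}\label{e:G}
|P'_\pm(z)-G(z)|\le\tfrac{m\Delta}2u(z).
\end{equation}
Define $G$ for $z<0$ through the symmetry \eqref{e:sym}, so that \eqref{e:G} holds there too. At $z=0$ we have $P'_+(0)=r$ and $P'_-(0)=c$. These are the right and left limits of $G$, and we use them as its two values at $0$. Now
\[
|G-\pi|\le(c-r)+\frac{\Delta}{4m}\le\frac{2\Delta}{3m},
\]
which gives (ii).

By \eqref{e:G}, part (iii) follows if $G-\pi/4$ is nonincreasing. Its jump at $0$ is $r-c\le0$, so by symmetry it suffices to treat $z\ge0$. There,
\[
G-\frac\pi4=\frac{\lo}2+\Delta\kappa\Big(\frac12-\frac{(1-q)z}{m\bar x}\Big)+\frac12\Big(r-\frac\pi2\Big).
\]
The middle term is a product of nonnegative nonincreasing functions. Where $s\ge d$, we have $r-\pi/2=r/2$, which is nonincreasing. Where $0<s\le d$,
\[
r-\frac\pi2=\frac{\hi}2-\Delta(1-q)\Big(1-\frac{s}{2d}\Big).
\]
The logarithmic derivative of $(1-q)(1-s/(2d))$ in $s$ is at least $qm/s-1/(2d-s)$. This is nonnegative because $q\ge\frac12$, $m\ge2$ and $s\le d$. So the continuous function $r-\pi/2$ is nonincreasing throughout.
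\end{proof}

\paragraph{Existence and First-Order Conditions.}
Treat each type of each prosumer as a separate player. There are finitely many players, action sets are compact, and payoffs are continuous by Activity. Such a game has a mixed equilibrium \citep{glicksberg}, which is a BNE.

Fix any BNE. The random plans $x_1,\dots,x_N$ are independent, and every plan in a type's support is a best response. Let $\hat P_{nt}(z)$, $\hat\pi_{nt}(z)$ and $\hat u_{nt}(z)$ be the expectations of $P$, $\pi$ and $u$ over the others' plans when $n$ trades $z$. Let $D^\pm_{nt}(z)$ be the one-sided derivatives of $\hat P_{nt}$. The derivatives of $P$ are bounded uniformly in the others' trades, so $D^\pm_{nt}=\E P'_\pm$. Hence parts (ii) and (iii) of Lemma~\ref{l:one} hold for these expectations, over the feasible netputs of each type. For every feasible direction $\gamma$ at a best response $x$,
\begin{equation}\label{e:foc}
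\nu\gamma_0+\sum_{t\ge1}\big(D^+_{nt}(x_t)\gamma_t^+-D^-_{nt}(x_t)\gamma_t^-\big)\le0 .
\end{equation}
Put $\bar\pi_0=\nu$ and $\bar\pi_t=\E\pi_t$, and define the \emph{excess distortion}
\[
\xi_{nt}=\max_{\pm}\big(|D^\pm_{nt}(x_{nt})-\bar\pi_t|-\Delta_t/m\big)^+ .
\]

\begin{lemma}\label{l:xi}
For every session, $\sum_n\E\,\xi_{nt}\le\frac54m\Delta_t$.
\end{lemma}

\begin{proof}
Let $h_n=\hat\pi_{nt}(x_{nt})-\bar\pi_t=\E[\pi_t\mid x_n]-\bar\pi_t$. The $h_n$ are independent and centered, and $\E[(\pi_t-\bar\pi_t)h_n]=\E h_n^2$. Expanding $\E(\pi_t-\bar\pi_t-\sum_nh_n)^2\ge0$ gives
\[
\sum_n\E h_n^2\le\Var\pi_t\le\Delta_t^2/4 .
\]
By Lemma~\ref{l:one}(ii) and the inequality $(y-\epsilon)^+\le y^2/(4\epsilon)$,
\[
\xi_{nt}\le\Big(|h_n|-\frac{\Delta_t}{3m}\Big)^++\frac{m\Delta_t}2\hat u_{nt}(x_{nt})
\le\frac{3m}{4\Delta_t}h_n^2+\frac{m\Delta_t}2\hat u_{nt}(x_{nt}).
\]
Taking expectations and summing over $n$ gives at most $(\frac3{16}+1)m\Delta_t$.
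\end{proof}

\begin{lemma}\label{l:imb}
$\sum_t\E[\bar\pi_tX_t-w_t(X_t)]\le\frac12\bar xS(17m+\sqrt k)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:one}(i), the left side is at most $m\bar xS/e-\sum_t\Cov(\pi_t,X_t)$. Let $\hat x_{nt}=\E[x_{nt}\mid\theta_n]$ and split
\[
X_t=\sum_n\hat x_{nt}+\sum_n(x_{nt}-\hat x_{nt}).
\]
The first sum has variance at most $k\bar x^2$. By Cauchy--Schwarz, these sums contribute at most $\frac12\bar xS\sqrt k$ over all sessions.

For the second sum, let $x_n'$ be another draw from the strategy of $n$, independent of $x_n$ given $\theta_n$. Then
\[
-\Cov(\pi_t,x_{nt}-\hat x_{nt})=\tfrac12\E Z_{nt},\qquad
Z_{nt}=\big(\hat\pi_{nt}(x_{nt})-\hat\pi_{nt}(x'_{nt})\big)(x'_{nt}-x_{nt}).
\]
Apply \eqref{e:foc} at $x_n$ in the direction $x_n'-x_n$, and at $x_n'$ in the opposite direction. Adding the two gives
\[
\sum_t|x'_{nt}-x_{nt}|\Big(D^+_{nt}(\min\{x_{nt},x'_{nt}\})-D^-_{nt}(\max\{x_{nt},x'_{nt}\})\Big)\le0 .
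\]
Lemma~\ref{l:one}(iii) and $|x'_{nt}-x_{nt}|\le2\bar x$ now yield
\[
\tfrac14\sum_tZ_{nt}\le m\bar x\sum_t\Delta_t\big(\hat u_{nt}(x_{nt})+\hat u_{nt}(x'_{nt})\big).
\]
Take expectations and sum over $n$. Since shares sum to at most $2$, we obtain $\frac12\sum_{n,t}\E Z_{nt}\le8m\bar xS$. The lemma follows from $8+1/e\le17/2$.
\end{proof}

Call $p\in\mathbb R^{T+1}$ \emph{compatible} with $\bar\pi$ if $p_0=\nu$ and, for every $t\ge1$,
\[
0\le p_t-\lo_t\le2(\bar\pi_t-\lo_t),\qquad 0\le\hi_t-p_t\le2(\hi_t-\bar\pi_t).
\]
The \emph{regret} of prosumer $n$ at $p$ is $\Reg_n=\max_{y\in\mathcal A(\theta_n)}p\cdot(y-x_n)$.

\begin{lemma}\label{l:dual}
If $p$ is compatible with $\bar\pi$, the loss is at most $\sum_n\E\Reg_n+\bar xS(17m+\sqrt k)$.
\end{lemma}

\begin{proof}
For every real $X$,
\[
p_tX-w_t(X)=(p_t-\lo_t)X^++(\hi_t-p_t)X^- .
\]
This lies between $0$ and $2(\bar\pi_tX-w_t(X))$. By the lower bound, any feasible profile $(y_n)$ has welfare at most $\sum_np\cdot y_n\le\sum_n(p\cdot x_n+\Reg_n)$. Subtracting the realized welfare and taking expectations bounds the loss by
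\[
\sum_n\E\Reg_n+\sum_t\E[p_tX_t-w_t(X_t)].
\]
The upper bound and Lemma~\ref{l:imb} complete the proof.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{p:main}}

Here $m=4S/g\ge4$. Existence was shown above, and the loss is nonnegative by definition. Fix a BNE.

\paragraph{Step 1: Rounding prices.}
Let $U$ be the union of the intervals $[\bar\pi_t-\Delta_t/m,\ \bar\pi_t+\Delta_t/m]$ for $t\ge1$. Its length is at most $2S/m=g/2$. So $U$ covers at most half of the gap between any two consecutive levels.

Define a continuous map $R:\mathbb R\to\mathbb R$ that fixes every level, as follows. It has slope $0$ on $U$ and beyond the extreme levels. On the rest of each gap, its slope is the constant that makes it fix both endpoints. That constant is at most $2$. Thus $R$ is nondecreasing and $2$-Lipschitz.

Put $p_t=R(\bar\pi_t)$ for $0\le t\le T$. Since $R$ fixes $\nu$, $\lo_t$ and $\hi_t$, the vector $p$ is compatible with $\bar\pi$. Since $R$ is constant on the interval around $\bar\pi_t$,
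\begin{equation}\label{e:R}
|R(D^\pm_{nt}(x_{nt}))-p_t|\le2\xi_{nt}.
\end{equation}
This also holds for $t=0$, with the conventions $D^\pm_{n0}=\nu$ and $\xi_{n0}=0$.

\paragraph{Step 2: Bounding regret.}
Take $y\in\mathcal A(\theta_n)$ and decompose $y-x_n$ by Proposition~\ref{p:flow}. Each direction $e_t-e_\tau$ in the decomposition is feasible at $x_n$. So \eqref{e:foc} gives $D^+_{nt}(x_{nt})\le D^-_{n\tau}(x_{n\tau})$. Applying $R$ and then \eqref{e:R},
\[
p_t-p_\tau\le2\xi_{nt}+2\xi_{n\tau}.
\]
The terms that involve a given session $t\ge1$ all change it in the same direction. Their total weight is therefore $|y_t-x_{nt}|\le2\bar x$. Hence $\Reg_n\le4\bar x\sum_t\xi_{nt}$.

By Lemma~\ref{l:xi}, $\sum_n\E\Reg_n\le5m\bar xS$. By Lemma~\ref{l:dual}, the loss is at most $\bar xS(22m+\sqrt k)$, which is the stated bound. \qed

\subsubsection*{Proof of Proposition~\ref{p:poly}}

\paragraph{Step 1: Finitely many directions.}
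For each pair $(\mathsf A,\mathsf C)$ and each set $I$ of rows of $\mathsf A$, the polyhedral cone $\{\zeta:\mathsf A_I\zeta\le0\}$ has a finite set of generators. Let $\Gamma$ be the set of all their images $\mathsf C\zeta$. It is finite and depends only on the catalogue. Given a plan $x=\mathsf Cz$, take $I$ to be the rows that are tight at $z$. This shows that, for any other plan $y$, the difference $y-x$ is a nonnegative combination of members of $\Gamma$ that are feasible directions at $x$.

\paragraph{Step 2: Rounding prices.}
Let $\mathcal B=\{\nu\}\times\prod_t[\lo_t,\hi_t]$. We claim that there is $\delta>0$ such that every $\bar\pi\in\mathcal B$ has a compatible $p$ satisfying
\begin{equation}\label{e:delta}
\gamma\in\Gamma\ \text{ and }\ \bar\pi\cdot\gamma\le\delta\|\gamma\|_1
\quad\Longrightarrow\quad p\cdot\gamma\le0 .
\end{equation}
Otherwise there are counterexamples $\bar\pi^j$ for some $\delta_j\to0$. Pass to a subsequence on which $\bar\pi^j$ converges to some $p\in\mathcal B$ and the set of $\gamma$ satisfying the premise is constant. Then $p\cdot\gamma\le0$ on that set. Moreover, $p$ is compatible with $\bar\pi^j$ for large $j$. Indeed, each upper bound in the definition is trivial if its left side is zero, and otherwise follows from convergence. This contradiction proves the claim.

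\paragraph{Step 3: Bounding regret.}
Set $m=\max\{2,2S/\delta\}$. A BNE exists as before. Fix one, and take $p$ from Step~2.

Suppose that $\xi_{nt}\le\delta/2$ for all $t$. Then every $D^\pm_{nt}(x_{nt})$ is within $\delta$ of $\bar\pi_t$. By \eqref{e:foc}, each $\gamma\in\Gamma$ that is feasible at $x_n$ satisfies the premise of \eqref{e:delta}. Step~1 then gives $\Reg_n=0$.

In every case, Axiom~\ref{a:ir} gives $|\hat P_{nt}(z)-p_tz|\le\Delta_t\bar x$. Since $x_n$ is a best response, this implies $\Reg_n\le2\bar xS$. Combining the two bounds, $\Reg_n\le(4\bar xS/\delta)\sum_t\xi_{nt}$. Lemmas~\ref{l:xi} and~\ref{l:dual} give the result with $C=17mS+5mS^2/\delta$. \qed

\subsubsection*{Proof of Proposition~\ref{p:lower}}

\paragraph{Links.}
Let $\ell=\bar x/5$ and $a\in\{0,4\ell\}$. A \emph{link} from session $\tau$ to session $t$, with position $a$, is a prosumer whose feasible netputs are
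\[
x_\tau=-(a+y),\qquad x_t=a+y,\qquad 0\le y\le\ell,
\]
with netput $-\bar x$ in every other session. It is a standard prosumer with no battery, $L=\bar x$ and $\alpha^{\rm flex}=\ell$. Its generation minus baseline load is $-a$ in $\tau$, $a+\ell$ in $t$, and $-\bar x$ elsewhere. The link is \emph{idle} if $y=0$.

Consider a session with aggregates $(s,d)$ when all links are idle. We call a number a \emph{bid} or an \emph{ask} of the session if it satisfies the corresponding inequality for all $y\in[0,\ell]$:
\[
(a+y)\,r(s+y,d)-a\,r(s,d)\le y\cdot\text{bid},\qquad
(a+y)\,c(s,d+y)-a\,c(s,d)\ge y\cdot\text{ask}.
\]
By admissibility, every number at least $r(s,d)$ is a bid, including $\hi$. Every number at most $c(s,d)$ is an ask, including $\lo$. A link from $\tau$ to $t$ is best off idle whenever some bid of $t$ is at most some ask of $\tau$.

Given $j$ idle links, we can add rigid prosumers to reach any prescribed aggregates $s_t,d_t\ge(j+1)\bar x$. Activity then holds.

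\paragraph{Part (a).}
Use position $a=4\ell$, and put $H=MJ\ell/9$ and $Q=MJH$. A \emph{bundle} is a set of $\lceil Q/\ell\rceil$ identical links, so it can carry any amount up to $Q$. We use at most $2M+1$ bundles. Put
\[
Y=H+\big((2M+1)\lceil Q/\ell\rceil+1\big)\bar x .
\]
All aggregates prescribed below are at least $Y-H$, so they can be realized. Sessions that are not mentioned are placed at $(Y,Y)$.

We will make idleness an equilibrium while the planner can gain $gQ$. This suffices, since \eqref{e:S} gives
\[
gQ=\frac{gM^2J^2\bar x}{45}\ge\frac{\bar xS^2}{19845\,g}.
\]

Call a wide session \emph{slow} if at least one of the following holds:
\begin{itemize}
\item $c\ge v_J$ at one of the surplus points $(Y+H,Y)$ and $(Y,Y-H)$;
\item $r\le v_{2J}$ at one of the deficit points $(Y-H,Y)$ and $(Y,Y+H)$.
\end{itemize}

\paragraph{Case 1: At least $M$ wide sessions are slow.}
Place $M$ of them at points that witness this. Place a narrow session with band $[v_{J-1},v_J]$ at $(Y,Y+Q)$ and call it the sink. Place a narrow session with band $[v_{2J},v_{2J+1}]$ at $(Y+Q,Y)$ and call it the source.

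From each chosen session in surplus, run a bundle to the sink. Here $v_J$ is both an ask of the origin and a bid of the destination. To each chosen session in deficit, run a bundle from the source. Here $v_{2J}$ plays the same role. So idleness is an equilibrium.

The planner can send $H$ through each of the $M$ bundles, since $MH\le Q$. Each unit gains $v_J-v_0=Jg$ or $v_{3J}-v_{2J}=Jg$. The total gain is $gQ$.

\paragraph{Case 2: At least $4M$ wide sessions are not slow.}
Form $2M$ disjoint pairs $(t_i,t_i')$ of these sessions, and let
\[
\phi_i(z)=r_{t_i}(Y+z,Y),\qquad \psi_i(z)=c_{t_i'}(Y,Y+z).
\]
Both functions are continuous and monotone. Because $r\le c$, as $z$ runs through $[-H,H]$, the function $\phi_i$ falls from above $v_{2J}$ to below $v_J$, and $\psi_i$ rises from below $v_J$ to above $v_{2J}$. Define a measure on prices, of total mass $4H$, by
\[
\mu_i(E)=\big|\{z\in[-H,H]:\phi_i(z)\in E\}\big|+\big|\{z\in[-H,H]:\psi_i(z)\in E\}\big| .
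\]
One of the $J$ gaps $(v_j,v_{j+1})$ with $J\le j<2J$ has mass at most $8MH/J$ under $\sum_i\mu_i$. So at least $M$ pairs give this gap mass at most $8H/J<M\ell$. Keep $M$ such pairs.

\emph{Dividing the gap.} Start at $v=v_j$. Each unused pair marks the largest $v'\le v_{j+1}$ with $\mu_i((v,v'))\le\ell$. This mark exists and exceeds $v$. Give the piece from $v$ to the highest mark to the pair that made it, and repeat from that mark.

Suppose a round does not reach $v_{j+1}$. Then every pair that took part in it has mass at least $\ell$ on that round's piece, taken open on the left and closed on the right. If all $M$ rounds fell short, the last pair would give the gap mass at least $M\ell$, which is impossible. So at most $M$ pieces cover $[v_j,v_{j+1}]$.

\emph{Bridging a piece.} Consider a piece $[v-\eta,v+\eta]$ given to pair $i$. Let $z_1$ be the last point with $\phi_i(z_1)=v+\eta$, and let $z_2$ be the first point with $\phi_i(z_2)=v$. The interior of the piece has mass at most $\ell$, so $0<z_2-z_1\le\ell$.

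Put $\beta=\eta/(2\ell)$, and let $z^*$ maximize $\phi_i(z)+\beta z$ on $[z_1,z_2]$. For $z\in[z_2,z_2+\ell]$,
\[
\phi_i(z)+\beta z\le v+\beta(z_1+2\ell)=\phi_i(z_1)+\beta z_1 .
\]
So $z^*$ is also a maximizer on $[z_1,z_2+\ell]$. Thus $\phi_i(z^*+y)\le\phi_i(z^*)-\beta y$ for $y\in[0,\ell]$, and
\[
(4\ell+y)\phi_i(z^*+y)-4\ell\phi_i(z^*)\le y\,(v+\eta-4\ell\beta)=y\,(v-\eta).
\]
Place $t_i$ at $(Y+z^*,Y)$. It has bid $v-\eta$. It has ask $v$, because $c\ge r=\phi_i(z^*)\ge v$.

Now apply the same argument to $-\psi_i$, on the stretch where $\psi_i$ rises from $v-\eta$ to $v$. It gives a point $z^\circ$ with $v-\eta\le\psi_i(z^\circ)\le v$ and $\psi_i(z^\circ+y)\ge\psi_i(z^\circ)+\beta y$ for $y\in[0,\ell]$. Place $t_i'$ at $(Y,Y+z^\circ)$. It has ask $v-\eta+4\ell\beta=v+\eta$. It has bid $v$, because $r\le c\le v$.

\emph{The chain.} List the sessions $t_i,t_i'$ in increasing order of their pieces. Take the two narrow sessions with band $[v_j,v_{j+1}]$. Put one at the start of the list, at $(Y+Q,Y)$; it has ask $v_j$. Put the other at the end, at $(Y,Y+Q)$; it has bid $v_{j+1}$. Run a bundle from each session in the list to the next.

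The ask of each session equals the bid of its successor, so idleness is an equilibrium. Sending $Q$ along the chain leaves every intermediate imbalance unchanged. It gains $(v_{j+1}-v_j)Q=gQ$.

\paragraph{Part (b).}
Select $4M$ wide sessions. Take $k$ rigid prosumers with independent uniform private signs $\epsilon_n$. Each has netput $\epsilon_n\bar x$ in the first $2M$ selected sessions, $-\epsilon_n\bar x$ in the other $2M$, and zero elsewhere.

Add $k$ publicly known prosumers with no battery, $L=\bar x$ and $\alpha^{\rm flex}=4M\bar x$. Their generation minus baseline load is $\bar x$ in the selected sessions and $-\bar x$ elsewhere. On the selected sessions, each can choose any vector in $[-\bar x,\bar x]^{4M}$ that sums to zero. To ensure Activity, add a rigid buyer and a rigid seller of $\bar x$ in every session.

The unselected sessions are unaffected by any choice. The imbalances of the selected sessions always sum to zero, so these sessions contribute welfare $-\frac{3Jg}2\sum_t|X_t|$. The planner can make this zero.

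Under any strategy profile, each selected $X_t$ equals $\pm\bar x\sum_n\epsilon_n$ plus an independent variable. The sum is symmetric, so $\E|X_t|\ge\bar x\,\E|\sum_n\epsilon_n|$. It has second moment $k$ and fourth moment at most $3k^2$, so H\"older's inequality gives $\E|\sum_n\epsilon_n|\ge\sqrt{k/3}$. By \eqref{e:S}, the loss is at least $6MJg\,\bar x\sqrt{k/3}\ge\bar xS\sqrt k/7$. \qed

\subsubsection*{Proof of Proposition~\ref{p:needed}}

We use links with position $a=0$.

\paragraph{Part (a).}
Fix a wide session. Since $r\le c$, either $c(1,1)>v_1$ or $r(1,1)<v_2$.

In the first case, continuity gives $\eta\in(0,1)$ with $c(1+\eta,1)\ge v_1$. Run $j$ links from the wide session to a narrow session with band $[v_0,v_1]$. With $Y=(j+1)\bar x$, place the wide session at $((1+\eta)Y,Y)$, the narrow one at $(Y,2Y)$, and all others at $(Y,Y)$. This takes $\Theta(j)$ prosumers. By homogeneity, $v_1$ is an ask of the wide session. It is also a bid of the narrow one, so idleness is an equilibrium. The planner gains at least $g\min\{\eta Y,j\ell\}=\Omega(j)$.

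In the second case, choose $\eta\in(0,1)$ with $r(1,1+\eta)\le v_2$. Run the links from a narrow session with band $[v_2,v_3]$, placed at $(2Y,Y)$, to the wide session, placed at $(Y,(1+\eta)Y)$. The same argument applies.

\paragraph{Part (b).}
Take three wide sessions. Run $j$ links from the first to the second, and $j$ links from the second to the third. Add $O(j)$ rigid prosumers who do not trade in the second session. Choose them so that, when the links are idle, the first session has surplus $j\ell$ and the third has deficit $j\ell$. The second session is then empty.

By budget balance, a lone seller in the second session receives $v_0$ per unit, and buying in the first costs at least $v_0$. A lone buyer in the second session pays $v_3$, and selling in the third earns at most $v_3$. So idleness is an equilibrium. Using all links fully gains $3g\,j\ell=\Omega(N)$. \qed

\end{document}
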